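# Lipschitz Stability in Convex Semi-Infinite Optimization: A Short Proof via Helly's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Huy and Yao proved that the solution map of a convex semi-infinite program in $\mathbb R^n$, with a compact metric index set and continuous data, is pseudo-Lipschitz under convex perturbations of all its functions. Their assumptions are the Slater condition and that the Karush–Kuhn–Tucker condition at the nominal solution cannot be met with fewer than $n$ active constraints. We give a short proof under the same assumptions. It rests on Helly's theorem in dimension $n-1$ and one convex combination, and it uses no multipliers or subgradients of the perturbed problems. The argument also shows that the solution map is single-valued near the nominal parameter, and it provides a Lipschitz constant.

**Keywords** Convex semi-infinite optimization · Solution map · Pseudo-Lipschitz property · Extended Nürnberger condition · Helly's theorem

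## 1 Introduction

Fix a nonempty compact metric space $T$ and a closed convex set $\Omega\subset\mathbb R^n$, where $n\ge1$. Let $P$ consist of the pairs $p=(f,g)$ in which $f:\mathbb R^n\to\mathbb R$ is convex, $g:\mathbb R^n\times T\to\mathbb R$ is continuous, and each $g_t:=g(\cdot,t)$ is convex. Such a pair determines the problem

$$(\mathrm{CSI})_p:\quad \min f(x)\quad\text{subject to}\quad x\in\mathcal C(p):=\{x\in\Omega\mid g_t(x)\le0\ \ \forall t\in T\}.$$

We write $\mathcal S(p)$ for its set of solutions.

A standard hypothesis in the stability theory of $\mathcal S$ combines the Slater condition with the requirement that the Karush–Kuhn–Tucker condition need at least $n$ active constraints. It goes back to Nürnberger's work on strong uniqueness in linear problems [1]. Cánovas, Klatte, López and Parra [2, Theorem 10] showed that its convex version implies the pseudo-Lipschitz property under canonical perturbations, that is, linear changes of the objective and continuous changes of the right-hand side. Bounds for the Lipschitz modulus in that setting appear in [3]. Huy and Yao [4, Theorem 3.1] obtained the pseudo-Lipschitz property for arbitrary perturbations within $P$.

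The proof in [4] is the only earlier one we know in this generality. It first establishes lower semicontinuity of $\mathcal C$ and $\mathcal S$. It then attaches multipliers and bases of subgradients to two sequences of perturbed solutions, and passes to the limit to reach a contradiction. This requires optimality conditions for infinitely many constraints, Carathéodory's theorem, the subdifferential formula for a supremum, a bound on the multipliers, and a convergence theorem for subdifferentials.

Our purpose is to prove the same theorem directly. Regard the objective, minus its optimal value, as one more constraint. The hypothesis implies that any $n$ of the resulting inequalities can be satisfied with a fixed positive margin, and this property plainly survives small perturbations. Optimality says that they cannot all be satisfied strictly. Lemma 2.1 shows that these two facts force the set of $\delta$-approximate solutions to have diameter $O(\delta)$. The theorem follows from that estimate.

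Several ingredients are classical. Projecting convex sets and applying Helly's theorem to find a line that meets them all is an old device; see Horn [5] and the survey [6]. Helly's theorem was used to reduce semi-infinite programs to finite ones by Levin [7] and Borwein [8]. Averaging with a strictly feasible point is the idea behind Robinson's error bound [9]. Adjoining the objective to the constraints is also common; see, e.g., [10]. The contribution here is the diameter estimate and the resulting proof.

Section 2 fixes notation and proves the diameter estimate. Section 3 proves the theorem, Section 4 specializes it to linear problems, and Section 5 comments on the argument.

## 2 Preliminaries and Auxiliary Results

The norm $\|\cdot\|$ is Euclidean, and $\mathbb B(x,\rho)$ is the open ball. The symbols $\partial$ and $N_\Omega$ denote the subdifferential and the normal cone of convex analysis. The convex conical hull is written $\operatorname{cone}$, with $\operatorname{cone}\emptyset=\{0\}$. The active indices at $x\in\mathcal C(p)$ form the set $T_p(x):=\{t\in T\mid g_t(x)=0\}$. The *Slater constraint qualification* holds for $p$ if some $\hat x\in\Omega$ has $g_t(\hat x)<0$ for all $t\in T$.

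For a nonempty compact set $K\subset\mathbb R^n$, put $\|\varphi\|_K:=\max_K|\varphi|$. For $p=(f,g)$ and $\bar p=(\bar f,\bar g)$, put

$$\Delta_K(p,\bar p):=\max\Big\{\|f-\bar f\|_K,\ \max_{t\in T}\|g_t-\bar g_t\|_K\Big\}.$$

We give $P$ the metric used in [4]. Fix compact sets $K_m\subset\operatorname{int}K_{m+1}$ with union $\mathbb R^n$, and let

$$\sigma(\varphi,\psi):=\sum_{m=1}^\infty 2^{-m}\frac{\|\varphi-\psi\|_{K_m}}{1+\|\varphi-\psi\|_{K_m}},\qquad d_\infty(p,\bar p):=\max\Big\{\sigma(f,\bar f),\ \sup_{t\in T}\sigma(g_t,\bar g_t)\Big\}.$$

Every compact $K$ lies in some $K_m$. Keeping only the $m$th term of the series gives $\Delta_K/(1+\Delta_K)\le2^m d_\infty$. Hence

$$\Delta_K(p,\bar p)\le2^{m+1}d_\infty(p,\bar p)\quad\text{whenever }d_\infty(p,\bar p)\le2^{-m-1}.\tag{1}$$

**Definition 2.1** Let $x^0\in\mathcal S(p^0)$. The map $\mathcal S$ is *pseudo-Lipschitz* at $(p^0,x^0)$ if there are neighborhoods $U$ of $p^0$ and $V$ of $x^0$, and a number $\ell>0$, such that

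$$\operatorname{dist}(x,\mathcal S(\bar p))\le\ell\,d_\infty(p,\bar p)\quad\text{for all }p,\bar p\in U\text{ and }x\in\mathcal S(p)\cap V.$$

We use three textbook facts. In the last two, $\Omega$ is nonempty and $\varphi_1,\dots,\varphi_k$ are finite convex functions on $\mathbb R^n$.

- *Helly's theorem* [11, Corollary 21.3.2]. A family of compact convex sets in $\mathbb R^d$ has a common point if every $d+1$ or fewer of them do. (For $d=0$ this is trivial.)
- *Theorem of the alternative* [11, Theorem 21.1]. If no point of $\Omega$ makes every $\varphi_j$ negative, then $\sum_j\lambda_j\varphi_j\ge0$ on $\Omega$ for some $\lambda_j\ge0$, not all zero.
- *Sum rule at a minimizer* [11, Theorems 23.8 and 27.4]. If $\lambda_j>0$ and $x$ minimizes $\sum_j\lambda_j\varphi_j$ over $\Omega$, then $0\in\sum_j\lambda_j\partial\varphi_j(x)+N_\Omega(x)$.

The next lemma is the heart of the proof.

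**Lemma 2.1** *Let $K\subset\mathbb R^n$ be a compact convex set of diameter at most $D$, let $\{h_i\}_{i\in I}$ be a nonempty family of finite convex functions on $\mathbb R^n$, and let $\varepsilon>0$. Assume that*

(H1) *any $n$ or fewer of the $h_i$ are $\le-\varepsilon$ at a common point of $K$;*

(H2) *no point of $K$ makes all the $h_i$ negative.*

*If $\delta\ge0$, and $x,y\in K$ satisfy $h_i(x)\le\delta$ and $h_i(y)\le\delta$ for all $i\in I$, then*

$$\|x-y\|\le D\delta/\varepsilon.$$

*Proof* Assume $x\ne y$ and put $r:=D/\|x-y\|$. Project the compact convex sets $A_i:=\{z\in K\mid h_i(z)\le-\varepsilon\}$ orthogonally onto $(x-y)^\perp$, a space of dimension $n-1$. By (H1), any $n$ of the projections meet, so by Helly's theorem they all do. Thus some line $L$ parallel to $x-y$ contains a point $z_i\in A_i$ for every $i$.

The segment $L\cap K$ has length at most $D$. Taking for $a$ the appropriate endpoint, we have $z_i=a+s_i(x-y)$ with $0\le s_i\le r$. The point

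$$q:=\frac{a+rx}{1+r}=\frac{z_i+(r-s_i)x+s_iy}{1+r}$$

does not depend on $i$, and for every $i$ it is a convex combination of $z_i$, $x$ and $y$. Therefore $q\in K$ and

$$(1+r)h_i(q)\le-\varepsilon+r\delta\quad\text{for all }i\in I.$$

By (H2), $r\delta\ge\varepsilon$, which is the assertion. □

## 3 Lipschitz Stability of the Solution Map

Throughout this section, $p^0=(f^0,g^0)\in P$ and $x^0\in\mathcal S(p^0)$. The hypotheses of [4, Theorem 3.1], known together as the *extended Nürnberger condition*, are:

(i) the Slater constraint qualification holds for $p^0$;

(ii) every $T_0\subset T_{p^0}(x^0)$ with fewer than $n$ elements satisfies

$$-\partial f^0(x^0)\cap\Big[\operatorname{cone}\Big(\bigcup_{t\in T_0}\partial g^0_t(x^0)\Big)+N_\Omega(x^0)\Big]=\emptyset.$$

Put $K:=\Omega\cap\operatorname{cl}\mathbb B(x^0,1)$ and $\Delta:=\Delta_K$. Adjoin an isolated point $*$ to $T$ to form the compact space $I:=T\cup\{*\}$, and set

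$$h^0_*:=f^0-f^0(x^0),\qquad h^0_t:=g^0_t\quad(t\in T).$$

We first turn the hypotheses into inequalities between function values.

**Proposition 3.1** *Under* (i) *and* (ii), *there is $\varepsilon>0$ such that*

(a) *any $n$ or fewer of the functions $h^0_i$, $i\in I$, are $\le-3\varepsilon$ at a common point of $K$;*

(b) *some $\hat x\in K$ satisfies $g^0_t(\hat x)\le-\varepsilon$ for all $t\in T$.*

*Proof* Let $J\subset I$ with $1\le|J|\le n$, and suppose that no point of $\Omega$ makes all $h_i^0$, $i\in J$, negative. Apply the theorem of the alternative and remove from $J$ the indices with zero coefficient. This gives

$$\sum_{i\in J}\lambda_ih^0_i\ge0\ \text{ on }\Omega,\qquad J\ne\emptyset,\quad\lambda_i>0.$$

Evaluation at a Slater point shows that $*\in J$. At $x^0$ every term is nonpositive, so every term vanishes. Hence $T_0:=J\setminus\{*\}$ consists of fewer than $n$ active indices, and $x^0$ minimizes the sum over $\Omega$. After division by $\lambda_*$, the sum rule contradicts (ii).

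So some $z\in\Omega$ makes the chosen functions negative. Since $h_i^0(x^0)\le0$, so does $x^0+\theta(z-x^0)$ for every $\theta\in\,]0,1]$. We may therefore take $z\in K$.

It follows that the sets

$$W_\varepsilon:=\bigcup_{z\in K}\big\{(i_1,\dots,i_n)\in I^n\mid h^0_{i_j}(z)<-3\varepsilon\text{ for }j=1,\dots,n\big\},\qquad\varepsilon>0,$$

cover the compact space $I^n$. They are open and grow as $\varepsilon$ decreases, so $W_\varepsilon=I^n$ for all small $\varepsilon$. This proves (a).

A Slater point can be moved into $K$ in the same way. Compactness of $T$ then gives (b) for all small $\varepsilon$. □

The last assertion of the following theorem is [4, Theorem 3.1].

**Theorem 3.1** *Assume* (i) *and* (ii), *and let $\varepsilon$ be as in Proposition 3.1. There is $\eta>0$ such that $\mathcal S(p)$ consists of one point $x(p)$ whenever $\Delta(p,p^0)\le\eta$, and any two such parameters satisfy*

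$$\|x(p)-x(\bar p)\|\le\frac2\varepsilon\,\Delta(p,\bar p).\tag{2}$$

*In particular, $\mathcal S$ is pseudo-Lipschitz at $(p^0,x^0)$.*

*Proof* Consider only parameters with $\Delta(p,p^0)\le\varepsilon$. For these, the compact set $\mathcal C(p)\cap K$ contains $\hat x$. Hence the set $\mathcal S_K(p)$ of minimizers of $f$ over $\mathcal C(p)\cap K$ is nonempty.

*Step 1: comparison of two problems.* Let $x\in\mathcal S_K(p)$, $\bar x\in\mathcal S_K(\bar p)$ and $v:=\max\{f(x),\bar f(\bar x)\}$. We show that

$$v\ge f^0(x^0)-\varepsilon\quad\Longrightarrow\quad\|x-\bar x\|\le\frac2\varepsilon\,\Delta(p,\bar p).\tag{3}$$

By symmetry, assume $v=f(x)$. Put $h_*:=f-v$ and $h_t:=g_t$ for $t\in T$. The premise of (3) and $\Delta(p,p^0)\le\varepsilon$ give $h_i\le h^0_i+2\varepsilon$ on $K$, so (H1) follows from Proposition 3.1(a). Condition (H2) holds because $x\in\mathcal S_K(p)$. All the $h_i$ are nonpositive at $x$. They are at most $\Delta(p,\bar p)$ at $\bar x$, because $\bar f(\bar x)\le v$ and $\bar g_t(\bar x)\le0$. Lemma 2.1 with $D=2$ yields (3).

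*Step 2: localization.* Choose $\eta\in\,]0,\varepsilon/2[$ so small that $f^0\ge f^0(x^0)-\varepsilon/2$ on $\operatorname{cl}\mathbb B(x^0,2\eta/\varepsilon)$. Let $\Delta(p,p^0)\le\eta$ and $x\in\mathcal S_K(p)$. For $(\bar p,\bar x)=(p^0,x^0)$, the premise of (3) holds automatically. Thus

$$\|x-x^0\|\le2\eta/\varepsilon<1,\qquad\text{and so}\qquad f(x)\ge f^0(x)-\eta\ge f^0(x^0)-\varepsilon.$$

By the second estimate, (3) applies to any two parameters within $\Delta$-distance $\eta$ of $p^0$. Taking $\bar p=p$ shows that $\mathcal S_K(p)$ is a single point $x(p)$.

By the first estimate, $x(p)$ lies in the open ball $\mathbb B(x^0,1)$, so it is a strict local minimizer of $f$ on $\mathcal C(p)$. By convexity, it is the unique global minimizer. Now (2) follows from (3).

*Step 3: the metric $d_\infty$.* Choose $m$ with $K\subset K_m$, and let $U$ be the $d_\infty$-ball about $p^0$ of radius $2^{-m-2}\min\{1,\eta\}$. By (1) and (2), Definition 2.1 is satisfied with this $U$, with $V=\mathbb R^n$, and with $\ell=2^{m+2}/\varepsilon$. □

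The constant in (2) can be read off from the nominal problem.

**Example 3.1** Let $\Omega=\mathbb R^2$, $T=\{1,2\}$, $f^0(x)=x_1+x_2$, $g^0_t(x)=-x_t$ and $x^0=0$. Conditions (i) and (ii) hold. For the index pairs $\{1,2\}$, $\{*,1\}$ and $\{*,2\}$, take the points

$$(1,1)/\sqrt5,\qquad(1,-2)/\sqrt5,\qquad(-2,1)/\sqrt5,$$

respectively. They show that Proposition 3.1 holds with $3\varepsilon=1/\sqrt5$. Hence (2) holds with the constant $6\sqrt5$ for all sufficiently small convex perturbations.

The result on canonical perturbations is a special case.

**Corollary 3.1** [2, Theorem 10] *Let $\Omega=\mathbb R^n$ and fix $(f,g)\in P$. For $c\in\mathbb R^n$ and continuous $b:T\to\mathbb R$, let $p(c,b)$ have objective $f+\langle c,\cdot\rangle$ and constraint functions $g_t-b(t)$. If $x^0\in\mathcal S(p(c^0,b^0))$ and* (i), (ii) *hold there, then $(c,b)\mapsto\mathcal S(p(c,b))$ is pseudo-Lipschitz at $((c^0,b^0),x^0)$ for the norm $\max\{\|c\|,\|b\|_\infty\}$.*

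*Proof* Apply Theorem 3.1 and the bound

$$\Delta\big(p(c,b),p(\bar c,\bar b)\big)\le(\|x^0\|+1)\max\{\|c-\bar c\|,\|b-\bar b\|_\infty\}.\qquad\square$$

## 4 Application to Linear Semi-Infinite Optimization Problems

Now let $p=(c,a,b)$, where $c\in\mathbb R^n$ and the maps $a:T\to\mathbb R^n$ and $b:T\to\mathbb R$ are continuous. Use the norm $\|p\|:=\max\{\|c\|,\|a\|_\infty,\|b\|_\infty\}$, and let $\mathcal S(p)$ be the solution set of

$$(\mathrm{LSI})_p:\quad\min\langle c,x\rangle\quad\text{subject to}\quad x\in\Omega,\quad\langle a(t),x\rangle\le b(t)\ \ \forall t\in T.$$

Since (2) is stated in terms of $\Delta$, it also yields [4, Theorem 4.1], although the parameter metric is different.

**Theorem 4.1** *Let $p^0=(c^0,a^0,b^0)$ satisfy the Slater constraint qualification, and let $x^0\in\mathcal S(p^0)$. Assume that*

$$-c^0\notin\operatorname{cone}\{a^0(t)\mid t\in T_0\}+N_\Omega(x^0)$$

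*for every $T_0\subset T_{p^0}(x^0)$ with $|T_0|<n$. Then $\mathcal S$ is single-valued and Lipschitz on a neighborhood of $p^0$. In particular, it is pseudo-Lipschitz at $(p^0,x^0)$.*

*Proof* For $f=\langle c,\cdot\rangle$ and $g_t=\langle a(t),\cdot\rangle-b(t)$, the assumptions are (i) and (ii). Every $x\in K$ has $\|x\|\le\|x^0\|+1$, so $\Delta(p,\bar p)\le(\|x^0\|+2)\|p-\bar p\|$. Apply Theorem 3.1. □

## 5 Concluding Remarks

Conditions (i) and (ii) enter the proof only through Proposition 3.1, where subdifferentials are used once, for at most $n$ nominal functions at $x^0$. Everything concerning the perturbed problems is a comparison of function values. The threshold $n$ in (ii) also acquires a geometric meaning: it is the Helly number of the hyperplane orthogonal to the difference of two solutions. We do not claim that the constant $2/\varepsilon$ is the best possible.
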